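# Size Thresholds for Temporal Abstraction in Stochastic and Adversarial Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration needs about $H=1/(1-\beta)$ sweeps to solve a Markov decision process (MDP) with discount $\beta$. Temporal abstraction tries to shorten this with actions that span many steps. This paper determines, nearly exactly, how large an abstraction must be to succeed when it is built from the dynamics and must serve every reward function. The lower bounds apply to every fixed sequence of order-preserving operations, and hence to every macro-action library, hierarchy and fixed order of backups.

For MDPs of size $N$, any such method with at most $N^{c\delta\log N/\log\log N}$ operations needs about $H^{1-\delta}/N$ sequential steps. In particular, none runs in time $\mathrm{poly}(N)H^{1-\delta}$ for any $\delta>0$. Just above this threshold, every MDP has an exact abstraction with horizon $O(N^3)$. If an adversary chooses the outcomes, the threshold becomes exponential in a power of $N$, and below it $\Omega(H)$ steps are necessary.

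## 1 Introduction

Dynamic programming moves information through a model one step per backup, so long horizons are expensive. Macro-actions, options and task hierarchies are the usual remedy (Hauskrecht et al. 1998; Parr & Russell 1998; Sutton, Precup, & Singh 1999; Dietterich 2000). For deterministic models the remedy is complete: composing paths by repeated doubling replaces $H$ by $\log H$ at polynomial cost.

Parr (1998) showed that temporal abstraction methods share one operation, which turns a policy into an action of a semi-Markov decision process (SMDP). He sorted the methods into three classes. *Reductive* methods plan with a given set of abstract actions, *concurrent* methods add such a set to the concrete actions, and *iterative* methods create new abstract actions in response to the values found so far. He left open how the set should be chosen and how the classes compare. Behind both questions lies another: how much time can the best possible set save?

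Earlier work gives conditions under which options speed up planning (Mann, Mannor, & Precup 2015) and shows that the best options are hard to find (Jinnai et al. 2019). Lower bounds for accelerated value iteration (Goyal & Grand-Clément 2023; Lee & Ryu 2025) allow no preprocessing of the dynamics and need about as many states as iterations. Lower bounds for tropical circuits (Jukna 2015; Hertrich & Stargalla 2026) concern particular operations applied to combinatorial problems. For mean-payoff games, Fijalkow, Gawrychowski and Ohlmann (2020) bound the algorithms based on universal graphs.

This paper allows unlimited preprocessing of the dynamics, followed by any fixed sequence of order-preserving operations on the rewards. For a model of size $N$ with $\log_2 H\le N^{1/40}$, the worst-case picture is as follows.

| Outcomes chosen by | With this many operations | Sequential steps needed | Operations sufficient for $\mathrm{poly}(N)$ steps |
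|---|---|---|---|
| chance | $N^{c\delta\log N/\log\log N}$ | $\lfloor H^{1-\delta}/N\rfloor$ (Theorem 3) | $N^{O(\log N)}$ (Theorem 4) |
| an adversary | $2^{N^{1/17}}$ | $\lfloor H/20\rfloor$ (Theorem 2) | $2^{O(N)}$ |

The two lower bounds are the main results. They hold when $H$ is far larger than the model. They show that no reusable abstraction of polynomial size improves the exponent of $H$ in the cost of value iteration.

The proofs adapt the lifting method of circuit complexity (Karchmer & Wigderson 1990; Raz & McKenzie 1999; Garg et al. 2020). We follow its formulation by spread families (Lovett et al. 2022; de Rezende & Vinyals 2025) and its use for tradeoffs between size and depth (de Rezende et al. 2025; Göös et al. 2025). A direct application would encode $H$ possible values with at least $H$ inputs. We avoid this by masking values with random shaping potentials (Ng, Harada, & Russell 1999), so that the model grows only with $\log H$. The other new ingredient is a pebbling strategy on a random walk through nested clusters.

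Section 2 reviews the models and Section 3 defines the class of methods. Section 4 reduces lower bounds to a pebble game. Section 5 proves the three results, and Section 6 discusses their scope.

## 2 Decision processes

A process has finitely many states, a set of actions at each state, a set of possible outcomes for each action, and a start state $s_0$. Its *size* $N$ is the total number of states, actions and action-outcome pairs. Its *horizon* is $H=1/(1-\beta)\ge2$. A *task* assigns a reward $r_a\in[-1,1]$ to each action. The optimal values satisfy

$$V^*(s)=\max_{a\text{ at }s}\big[r_a+\beta\,\Phi_a(V^*)\big].$$

In an *MDP*, $\Phi_a$ is an expectation over the outcomes of $a$. In an *adversarial process*, it is their minimum. The latter model describes worst-case planning and deterministic two-player discounted games.

We use the standard comparison principle. A function that is at least its own backup is at least $V^*$, and a function that is at most its backup under some policy is at most $V^*$.

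## 3 Abstractions and schedules

An SMDP action can be written as a linear function $r_a+c_a\cdot V$, where $c_a\ge0$ has sum less than one (Parr 1998). The horizon of an SMDP is $1/(1-\max_a\|c_a\|_1)$. When a controller is turned into such an action, $c_a$ depends only on the dynamics, and the reward is a nonnegative combination of concrete rewards. A backup through an abstract action is therefore nondecreasing in all rewards and values. Our lower bounds use only this property.

A *schedule* is a sequence of gates. Each gate is a concrete reward, a constant, or an arbitrary nondecreasing real function of two earlier gates. Its *depth* is the length of the longest chain of dependencies. It *solves* a process if, for every task, its last gate is within $1$ of $V^*(s_0)$. The schedule may depend on the dynamics and on $\beta$ in any way. Schedules are the monotone real circuits of Pudlák (1997), with real inputs.

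Value iteration is a schedule with $O(NH\log H)$ gates. More generally, $K$ sweeps on a task-independent SMDP of size $\hat N\ge N$ take $O(\hat N(K+N))$ gates and depth $O(K\log\hat N)$, including the computation of its rewards. This covers reductive and concurrent methods solved by value iteration, with any number of levels or auxiliary states. Schedules may also use fixed asynchronous orders, soft maxima, clipping and rounding.

Selecting a greedy policy and then evaluating it is not an order-preserving operation. Iterative methods therefore lie outside the class.

## 4 From pebble games to schedules

Consider $n$ *sites*, each containing $M$ rooms. Nature decides which site the agent visits next, and the agent picks a room there. For each site $v$, let $\Phi_v:\mathbb R^n\to\mathbb R$ be either a weighted average or the minimum of the coordinates other than $v$.

The *expanded process* has states $(u,i,v)$ with $u\ne v$, meaning that the agent is in room $i$ of site $u$ and must go to site $v$. Any state can be the start. The Bellman equation is

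$$V^*(u,i,v)=\max_{j\in[M]}\big[r(u,i,v,j)+\beta\,\Phi_v\big(V^*(v,j,\cdot)\big)\big],$$

and the size is at most $3n^3M^2$.

Fix an integer $U\ge1$ and nonempty sets of potentials $X,Y\subseteq\{0,\dots,U\}^n$. A *record* is an injective map $\varphi:X\to Y$. A record $\varphi$ at $u$ is *compatible* with a record $\varphi'$ at $v\neq u$ if

$$1+x(v)-\Phi_v(x')\ \le\ \varphi(x)(v)-\Phi_v(\varphi'(x'))\qquad\text{for all }x,x'\in X.\tag{1}$$

The pebble game starts with an empty board. In each round an Examiner removes some pebbles and then pebbles some vacant sites, keeping at most $w$ pebbles on the board. A Defender attaches a record to each new pebble. She survives as long as (1) holds for every ordered pair of pebbled sites.

Her deterministic strategy has *variety* $Q$ if, after the removals in any round, each site has a list of at most $Q$ records that contains her answer there, whichever set the Examiner pebbles.

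**Theorem 1** *Let $m\ge64$ and $1\le k\le n/3$ be integers. Suppose that $n$, $Q$, $|Y|/|X|$ and $\log_2|Y|$ are at most $m$, and that a strategy of variety $Q$ survives $R$ rounds against $3k$ pebbles. Take $M=m^6$ and $H\ge10U$. Then the expanded process has size at most $m^{16}$, and every schedule that solves it with at most $m^k/2$ gates has depth at least $R$.*

The proof needs one probabilistic fact. A *pattern* is an assignment of symbols from $Y$ to some cells of a finite array.

**Lemma 1** *Let $p$ be a random pattern with at most $2m/3$ cells, such that $\Pr[p\supseteq p']\le(m^3|Y|)^{-|p'|}$ for every pattern $p'$. Then a uniformly random array extends some possible value of $p$ with probability at least $1-2^{-m^2}$.*

**Proof** Color the cells independently and uniformly with $m^2$ colors. Fix a color, and let $I_p$ indicate that the array extends $p$ and all cells of $p$ have this color. Put $Z=\mathbb E_p[(m^2|Y|)^{|p|}I_p]$, so that $\mathbb EZ=1$. For an independent copy $\tilde p$ of $p$,

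$$\mathbb EZ^2\le\mathbb E\,(m^2|Y|)^{|p\cap\tilde p|}\le\mathbb E_p\sum_{p'\subseteq p}m^{-|p'|}\le(1+1/m)^{2m/3}<2 .$$

By Cauchy–Schwarz, each color succeeds, meaning $Z>0$, with probability at least $1/2$. Fix a coloring for which the success probabilities of the colors average at least $1/2$. The colors now succeed independently. By the arithmetic-geometric mean inequality, all fail with probability at most $2^{-m^2}$. ■

**Proof of Theorem 1**

*1. Two families of tasks.* Put $\gamma=1/(2U)$ and $\Sigma=[M]\times X$. A *rich task* $\alpha\in\Sigma^n$ marks a room $i_v$ and a potential $x_v$ at every site. Its rewards are

$$r(u,i_u,v,i_v)=\gamma\big(1+x_u(v)-\Phi_v(x_v)\big),$$

and $-1$ elsewhere. A *poor task* is an array $\omega\in Y^{[n]\times[M]}$, with rewards

$$r(u,i,v,j)=\gamma\big(\omega_{u,i}(v)-\Phi_v(\omega_{v,j})\big).$$

All these rewards lie in $[-1,1]$.

In a poor task, the function $\gamma\omega_{u,i}(v)$ is at least its backup, so $V^*\le1/2$. In a rich task, follow the marked rooms. On the states $(u,i_u,v)$, the function $\gamma x_u(v)-\frac12+\gamma H$ is at most its backup under this policy, so $V^*\ge4.5$ there. Every state can enter this set in one step, and $\beta\ge0.9$, so $V^*(s_0)>3$. The last gate therefore exceeds $2$ on all rich tasks and is at most $3/2$ on all poor tasks.

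*2. Discarding rich tasks.* Let $a\in\Sigma^I$ for a set of sites $I$. Call a nonempty $\mathcal F\subseteq\Sigma^n$ *spread with core $a$* if its members extend $a$, and a uniform $\alpha\in\mathcal F$ satisfies

$$\Pr[\alpha_J=a']\le(m/|\Sigma|)^{|J|}$$

for all $J$ disjoint from $I$ and all $a'\in\Sigma^J$.

Every set of density at least $m^{-k}$ contains a spread family whose core has at most $k$ sites. To see this, draw $\alpha$ from the set and take a maximal partial assignment $a$ with $\Pr[\alpha_I=a]\ge(m/|\Sigma|)^{|I|}$. Its extensions are spread by maximality. Also $\Pr[\alpha_I=a]\le m^k|\Sigma|^{-|I|}$, which gives $|I|\le k$.

Let the gates be $g_1,\dots,g_S$, and put $\mathcal A_0=\Sigma^n$. For $t=1,\dots,S$ and each $a$ on at most $k$ sites, define

$$\theta_t(a)=\max\Big\{\min_{\alpha\in\mathcal F}g_t(\alpha):\ \mathcal F\subseteq\mathcal A_{t-1}\text{ is spread with core }a\Big\},$$

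with $\max\emptyset=-\infty$. Let $\mathcal A_t$ consist of those $\alpha\in\mathcal A_{t-1}$ with $g_t(\alpha)\le\theta_t(\alpha_I)$ for some $|I|\le k$.

The set discarded at step $t$ contains no spread family with a core of at most $k$ sites, because a member minimizing $g_t$ would have been kept. Its density is thus below $m^{-k}$. Hence every $\mathcal A_t$ has density at least $1/2$.

*3. Discarding poor tasks.* Let $\mathcal B_0$ contain all poor tasks. For $|I|\le k$, $a=(i_v,x_v)_{v\in I}$ and $y\in Y^I$, define

$$B_t(a,y)=\{\omega\in\mathcal B_{t-1}:\ \omega_{v,i_v}=y_v\text{ for all }v\in I,\ \ g_t(\omega)<\theta_t(a)\}.$$

Call this set *heavy* if its density among all poor tasks exceeds $2^{-m^2}$. Obtain $\mathcal B_t$ from $\mathcal B_{t-1}$ by deleting every $B_t(a,y)$ that is not heavy. The number of triples $(t,a,y)$ is at most

$$\tfrac12m^k(1+nM|X||Y|)^k\le\tfrac12(2m^84^m)^k\le\tfrac12\,2^{m^2}.$$

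Hence every $\mathcal B_t$ has density at least $1/2$.

*4. The Examiner's strategy.* The Examiner walks backward through the schedule, maintaining this invariant:

> At gate $g_t$, a set $I$ of at most $k$ sites is pebbled with records $\varphi_v$, and for some $a=(i_v,x_v)_{v\in I}$ the set $B_t\big(a,(\varphi_v(x_v))_{v\in I}\big)$ is heavy.

The invariant holds at $g_S$ with $I=\emptyset$. Indeed, $\mathcal A_{S-1}$ is spread with empty core, so $\theta_S(\emptyset)>2$ and the set in question is $\mathcal B_{S-1}$.

Suppose it holds at a gate $g_t$ with arguments $g_{t_1},g_{t_2}$, and let $\mathcal F$ attain $\theta_t(a)$. Each $\alpha\in\mathcal F$ was kept at steps $t_1$ and $t_2$, because of some sets $I_1(\alpha)$ and $I_2(\alpha)$. Let $J(\alpha)=(I_1(\alpha)\cup I_2(\alpha))\setminus I$.

Consider the records $\varphi_v$ that the Defender would give if $J(\alpha)$ were pebbled. Let $p(\alpha)$ be the pattern that puts $\varphi_v(x_v)$ in cell $(v,i_v)$ for each $v\in J(\alpha)$. Records are injective, so one entry of this pattern leaves at most $Q$ possibilities for $\alpha_v$. For uniform $\alpha\in\mathcal F$, it follows that

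$$\Pr[p(\alpha)\supseteq p']\le\Big(\frac{Qm}{M|X|}\Big)^{|p'|}\le(m^3|Y|)^{-|p'|}.$$

By Lemma 1, some $\omega$ in the heavy set extends some $p(\alpha)$. The Examiner pebbles this $J(\alpha)$, using at most $3k$ pebbles in all. Now

$$g_t(\omega)<g_t(\alpha),\qquad\omega_{v,i_v}=\varphi_v(x_v)\ \text{ at every pebbled site}.\tag{2}$$

The gate is nondecreasing, so one argument, say the first, satisfies

$$g_{t_1}(\omega)<g_{t_1}(\alpha)\le\theta_{t_1}(\alpha_{I_1(\alpha)}).$$

Thus $\omega$ belongs to the corresponding set $B_{t_1}$. That set is heavy, since $\omega\in\mathcal B_{t-1}$ was not deleted at step $t_1$. Removing the pebbles outside $I_1(\alpha)$ establishes the invariant at $g_{t_1}$.

*5. The last round.* The invariant cannot hold at a constant, so the walk reaches a reward $r(u,i,v,j)$. Repeat the argument with $J=\{u,v\}\setminus I$ to obtain (2) with $u$ and $v$ pebbled. The reward under $\alpha$ exceeds the reward under $\omega$, so it is not $-1$. Therefore $i=i_u$ and $j=i_v$, and (2) contradicts (1).

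A schedule of depth $d$ thus defeats the Defender within $d+1$ rounds, which gives $d\ge R$. ■

## 5 Compressing time

The Defender pretends that a bounded potential rises at every step. This is impossible globally, but the Examiner sees only a few sites at a time. She can keep up the pretense until her numbers outgrow their range, which is proportional to $H$.

### 5.1 Adversarial outcomes

When nature is an adversary, the Defender can always send it to a site that the Examiner is not watching.

**Theorem 2** *For all large $N$ and $20\le H\le2^{N^{1/17}}$, there is an adversarial process of size at most $N$ and horizon $H$ such that every schedule solving it with at most $2^{N^{1/17}}$ gates has depth at least $\lfloor H/20\rfloor$.*

**Proof** Put $m=\lfloor N^{1/16}\rfloor$, $n=\lfloor m/2\rfloor$, $k=\lfloor(n-1)/3\rfloor$, $R=\lfloor H/20\rfloor$ and $U=2R$. Every $\Phi_v$ is a minimum.

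Let $X$ consist of the constant vectors $x\mathbf 1$ with $0\le x<R$. Let $Y$ consist of the vectors with one coordinate in $\{0,\dots,2R-1\}$ and all others equal to $2R$. Then $|Y|/|X|=2n$. For $1\le t\le R$ and a site $z$, the record $(t,z)$ maps $x\mathbf 1$ to the vector with $x+R-t$ in coordinate $z$ and $2R$ elsewhere.

For $(t,z)$ at $u$ and $(t',z')$ at $v$, with $z'\ne v$, condition (1) says that $1+x+R-t'$ is at most coordinate $v$ of the image of $x\mathbf 1$. This always holds if $v\ne z$. If $v=z$, it holds when $t'>t$.

In round $t$, the Defender gives every new pebble the record $(t,z)$, where $z$ is a site left vacant in that round. One exists because $3k<n$. Any pebble later placed on $z$ receives a larger $t$. She survives $R$ rounds with variety $n$, and Theorem 1 applies. ■

Taking $H$ at the top of its range shows that discounted games need schedules of size $2^{N^{\Omega(1)}}$. The recent fast algorithms for these games (Soleymani & Farina 2026; Lu, Xiao, & Fang 2026) therefore have no counterpart among schedules.

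Conversely, the value is a maximum of minima of nonnegative linear functions of the rewards, one for each pair of stationary policies. This gives a schedule of size $2^{O(N)}$ and depth $O(N)$.

### 5.2 Chance outcomes

Chance cannot be told to avoid the pebbles. A pebble left at a low potential drags down the averages around it, and the Defender must compensate by promising larger values elsewhere. To limit the damage, we arrange the sites in nested clusters, each left about $B$ times less often than the one inside it. Each pebble will then be worth only a factor $B$ to the Examiner.

**Theorem 3** *There is $c>0$ such that, for every $\delta\in(0,1)$, all large $N$ and all $2\le H\le2^{N^{1/40}}$, there is an MDP of size at most $N$ and horizon $H$ with the following property. Every schedule solving it with at most $N^{c\delta\log N/\log\log N}$ gates has depth at least $\lfloor H^{1-\delta}/N\rfloor$.*

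**Proof**

*1. The walk.* Fix integers $1\le w\le D$ and $B\ge2$. Put $K=4D+4$ and $q=(K+2)w+1$. The sites are the $n=q^D$ strings in $[q]^D$. The distance between two distinct sites is the largest index at which they differ. The *$j$-cluster* of a site contains the sites within distance $j$ of it. The sites at distance exactly $j$ form $q-1$ clusters of level $j-1$.

Nature picks $j\in\{1,\dots,D\}$ with probability $B^{-j}/Z$, where $Z=\sum_jB^{-j}\le1$. It then picks a uniform site at distance $j$. This defines the averages $\Phi_v$.

The Defender will give each pebble $v$ an integer *height* $h(v)$ and an integer vector of *claims* $c_v$ such that

$$\Phi_v(c_v)\ge h(v)+1,\qquad c_u(v)\le h(v)\quad\text{for all pebbled }u\neq v.\tag{3}$$

*2. The strategy.* She handles new pebbles one at a time, in a fixed order of the sites. We measure time in placements. A pebble placed on an empty board has height $0$. Otherwise, let $j$ be the distance from the new pebble $v$ to the nearest pebble, and put

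$$h(v)=\max_{u\text{ pebbled at distance }j}\big(h(u)+2B^j\,\mathbf 1[\ell(u)=j]\big),$$

where $\ell(u)$ is defined below. One maximizing $u$ is the *parent* of $v$. If the height increases from parent to child, we call the increase a *jump of level $j$*.

The *floor* of an occupied cluster is its least height. A pebble entering an occupied cluster has its parent there. Hence the floor never falls while the cluster stays occupied.

Call level $j$ *hot* for $v$ if, when $v$ is placed, $h(v)$ exceeds the floor of its $j$-cluster by at least $(K-2)B^j$. Let $\ell(v)$ be one more than the highest hot level, or $1$ if none is hot. The strategy stops when some height reaches $(K-2)B^D$. Until then, $\ell(v)\le D$.

Set $c_v(v)=0$. For a site $z$ at distance $j$ from $v$, set

$$c_v(z)=\begin{cases}h(v)-KB^j&\text{if the }(j-1)\text{-cluster of }z\text{ is occupied when }v\text{ is placed},\\ h(v)+2B^j\,\mathbf 1[\ell(v)=j]&\text{otherwise.}\end{cases}$$

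*3. Verification of (3).* At most $w$ clusters fall under the first case, so

$$\Phi_v(c_v)-h(v)\ge\frac1Z\Big(2-\frac{(K+2)w}{q-1}\Big)\ge1 .$$

Next, no pebble is more than $KB^j$ above the floor of its $j$-cluster. This is clear if it entered an empty cluster, and it is inherited from the parent if there was no jump. Otherwise the parent $u$ lies in the cluster and has $\ell(u)\le j$. Level $j$ was then not hot for $u$, the floor has not fallen since, and the jump adds at most $2B^j$.

This bound shows that every claim of the first kind is respected. Suppose that $c_u(v)$ is of the second kind, with $u$ and $v$ at distance $j$. Then the current occupation of the $(j-1)$-cluster of $v$ began after $u$ was placed. The pebble that began it had $u$ among its nearest pebbles, so its height was at least $c_u(v)$. The floor has not fallen, so $h(v)\ge c_u(v)$.

*4. Heights grow slowly.* A *lineage* is a sequence $u_0,u_1,\dots$ in which each pebble is the parent of the next. We prove the following by induction on $t$.

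> Suppose a lineage rises by $\rho>0$, with no jump larger than $\rho/(2D)$. Suppose also that, from its first placement to its last, the board never holds more than $t$ pebbles of height at least $h(u_0)$. Then it takes time at least $\rho/(2DB^t)$.

The case $t=0$ is vacuous. For $t\ge1$, some level $i$ contributes at least $\rho/D$ of the rise. The number $\nu$ of jumps of level $i$ satisfies $\nu\ge\rho/(2DB^i)$ and $\nu\ge2$. If $i=1$, the time is at least $\nu$, which suffices.

Otherwise let $j=i-1$, and consider two consecutive jumps of level $i$. Let the first arrive at $u_a$ and the second leave from $u_b$. Since $\ell(u_b)=i$, level $j$ is hot for $u_b$. When $u_b$ is placed, its $j$-cluster $C$ therefore has floor

$$F\le h(u_b)-(K-2)B^j.$$

Follow parents back from $u_b$ until reaching a pebble $u_f$ that entered an empty $j$-cluster. This pebble began the current occupation of $C$. We have $f\ge a$, because $u_a$ entered an empty $j$-cluster. Hence $h(u_0)\le h(u_f)\le F$.

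Let $u_e$ be the first member after $u_f$ whose height exceeds $F$. Jumps between $u_f$ and $u_b$ are at most $2B^j$. The segment from $u_e$ to $u_b$ therefore rises by at least $(K-4)B^j=4DB^j$, and it satisfies the condition on jumps.

Throughout this segment, the lowest pebble in $C$ has height in $[h(u_0),F]$. So at most $t-1$ pebbles have height at least $h(u_e)$. By induction, the segment takes time at least $2B^j/B^{t-1}$. There are $\nu-1\ge\nu/2$ such segments, disjoint in time. Together they take at least $\nu B^i/B^t\ge\rho/(2DB^t)$, completing the induction.

Apply this with $t=w$ to the whole lineage of the first pebble to reach height $(K-2)B^D$. It follows that the strategy lasts at least $B^{D-w}$ placements, and hence at least $\lfloor B^{D-w}/w\rfloor$ rounds.

*5. Records and parameters.* All claims lie in $[-L,L]$, where $L=KB^D$. Put $U=2(n+1)L$ and

$$X=\{0,\dots,2nL-1\}^n,\qquad Y=\{0,\dots,U-1\}^n,\qquad\varphi_v(x)=x-c_v+L\mathbf 1 .$$

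Then $|Y|/|X|<3$. Condition (1) becomes $c_u(v)+1\le\Phi_v(c_v)$, which follows from (3).

A new record is determined by a height, a level $\ell$, and the occupied clusters in its definition. The height is $0$ or an old height, plus at most $w$ jumps. The variety is therefore at most

$$(w+1)(D+1)^w\cdot D\cdot(Dq+1)^w\le q^{3w+1}\le n^4.$$

We may assume $H>N$, since the bound is otherwise zero. Put $m=\lfloor N^{1/16}\rfloor$, and take the largest $D$ with $(11D^2)^{4D}\le m$. Thus $D=\Theta(\log N/\log\log N)$. Put $k=\lfloor\delta D/3\rfloor$ and $w=3k$. Then $q\le11D^2$, so $n^4\le m$.

Take the largest $B$ with $20(n+1)KB^D\le H$. For large $N$ we have $B\ge2$ and $\log_2|Y|\le n\log_2H\le m$. Moreover,

$$\frac{B^{D-w}}w\ge\frac{H^{1-\delta}}{20(n+1)K2^Dw}\ge\frac{H^{1-\delta}}N.$$

Theorem 1 gives the result, since $m^k/2\ge N^{c\delta\log N/\log\log N}$ for a suitable absolute constant $c$. ■

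**Corollary** *For no constants $a$ and $\delta\in(0,1)$ can all MDPs be solved by schedules with $O(N^aH^{1-\delta})$ gates.*

**Proof** Apply Theorem 3 with $\delta/2$ and $H=N^b$, where $b\delta/2>a+1$. The supposed schedule has polynomial size, so for large $N$ its depth would exceed its size. ■

### 5.3 Above the threshold

The size restriction in Theorem 3 is nearly the best possible, so chance and an adversary really do differ. The construction runs Parr's transformation backward. Its states specify transition models of abstract actions with few exits, and dynamic programming finds the rewards that go with them. The proof uses a form of loop erasure (Lawler 1980; see Cao 2022 for another partial form), analyzed in the manner of random search trees (Seidel & Aragon 1996).

**Theorem 4** *Every MDP of size $N$ and horizon $H$ has a task-independent SMDP of size $(N\log H)^{O(\log N)}$ and horizon $O(N^3)$ that contains its states and gives them exactly their optimal values in every task. Each SMDP reward is a nonnegative combination of concrete rewards with total weight $O(N^3H)$.*

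Thus $O(N^3\log(NH/\varepsilon))$ sweeps on this SMDP give error $\varepsilon$. The notation in the proof is local.

**Proof**

*1. The SMDP.* Split outcomes into chains of undiscounted binary chance moves with zero reward. There are then $n\le N$ states, and each coefficient vector $c_a$ has at most two nonzero entries. Read discounting as a move to a terminal state $\bot$. Under any policy, each state is visited at most $H$ times in expectation.

Let $e_s$ be the unit vector of $s$, let $e_\bot=0$, and put $b_a=e_s-c_a$ for an action $a$ at $s$. Set

$$T=1000n^3,\quad\tau=\frac1{1000n},\quad D=\lceil\log_2(2000n^4)\rceil,\quad Q=16(T+1)(D+4).$$

Let $W$ range over the powers of two in $[\tau/(4H),nH]$. Let $o,s,c$ range over the states, allowing $c=\bot$. The SMDP has two kinds of states:

- *Roots* are the vectors $e_o$ and $e_o\pm W(e_s-e_c)$. The root $e_o$ represents the original state $o$.
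- *Inner states* are sums of $\frac12e_o$ and at most $D+4$ terms $(jW/Q)(e_s-e_c)$, with integers $0\le j\le QT$.

An action at $\mu$ is an identity with nonnegative coefficients,

$$\mu=\sum_at_ab_a+\sum_i\lambda_i\mu_i,\qquad\sum_at_a\le HT,\qquad\sum_i\lambda_i\le1-\frac1{4(T+1)}.\tag{4}$$

It has reward $\sum t_ar_a$ and coefficient $\lambda_i$ on state $\mu_i$. For each $\mu$ and each choice of at most $3$ concrete actions, $6$ inner states and $7(D+5)$ roots, include one identity using only these, if any exists. Then repeatedly delete states without actions and actions leading to deleted states. The size and horizon are as stated.

Since $b_a\cdot V^*\ge r_a$, the value of $\mu$ is at most $\mu\cdot V^*$. For equality, it suffices to find, for each deterministic stationary policy $\pi$, a *closed set* containing every $e_o$. This means that each member has an identity of the permitted shape using only members of the set and actions of $\pi$. Such a set survives the deletions. If $\pi$ is optimal, its actions satisfy $b_a\cdot V^*=r_a$, so the value $\mu\cdot V^*$ is attained on the set.

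*2. The cost of an error.* Fix $\pi$, with transition matrix $P$, and start the chain at $o$. Repeatedly remove a state with fewer than $\tau$ expected visits, redirecting its incoming transitions to $\bot$. The total probability of taking a redirected transition is at most $n\tau$.

On the remaining set $S'$, let $G(s,t)$ be the expected number of visits to $t$ from $s$. Put $x=e_oG$, so $x\ge\tau$. For $s\in S'$, define

$$\rho_s=e_s-\sum_{z\in S'}P(s,z)e_z=b_{\pi(s)}+\sum_{z\notin S'}P(s,z)e_z.$$

We call the last sum *leakage*. For $c\in S'\cup\{\bot\}$ with $c\ne s$, define

$$d(s,c)=\max_{t\in S'}\frac{|G(s,t)-G(c,t)|}{x(t)},\qquad\text{where }G(\bot,\cdot)=0.$$

Clearly $d\le H/\tau$. Also $d\ge1/(2nH)$, because $\nu=\sum_t(\nu G)(t)\rho_t$ for every vector $\nu$ on $S'$. Hence some permitted $W_{sc}$ satisfies $1/4\le W_{sc}\,d(s,c)\le1/2$.

Put $e_o$ and the roots $e_o\pm W_{sc}(e_s-e_c)$ in the closed set. Define the *cost* of an expression $E=\sum u_{sc}(e_s-e_c)$ as $\sum|u_{sc}|d(s,c)$. Then:

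> (∗) If $E$ has cost at most $\Lambda/4$, then $\Lambda e_o+E$ is a nonnegative combination of these roots with total weight $\Lambda$.

Let $N_{sc}$ count the arrivals at $c$ that are the first since some visit to $s$. We claim that

$$d(s,c)\,\mathbb EN_{sc}\le1.\tag{5}$$

This is Doob's crossing argument. Along the chain, $h=G(\cdot,t)$ is a supermartingale that starts at $x(t)$ and ends at $0$. Sum its increments over the periods that begin at a visit to $s$ and end at the next visit to $c$ or $\bot$. The sums inside and outside these periods both have nonpositive expectation, so the first has expectation in $[-x(t),0]$. That expectation equals

$$(h(c)-h(s))\,\mathbb EN_{sc}-h(s)\Pr[\text{a period ends without reaching }c].$$

The subtracted term lies in $[0,x(t)]$, since $h(s)\Pr[\text{visit }s]\le h(o)$. This proves (5).

*3. Erasing loops.* Write one of these roots as $\nu+\frac12e_o$. Then $y=\nu G$ satisfies $0\le y\le x$. Let $A$ consist of $o$ and the support of $\nu$, so $|A|\le3$. Give the other states of $S'$ distinct ranks.

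Maintain a word as the chain runs. A position is *exposed* if all later letters have higher rank, and the *depth* of the word is its number of exposed positions. A visit to $A\cup\{\bot\}$ empties the word. A visit to another state $z$ cuts the word back to the exposed occurrence of $z$, if there is one, and otherwise appends $z$. A position that ceases to be exposed never becomes exposed again.

A word $\xi$ with last letter $s$ *lives* from its creation by appending until it ceases to be a prefix. Let $w_\xi$ be its expected number of creations. Let $g_\xi$ be the expected number of steps per life at which it is the whole word. Let $f_\xi(c)$ be the probability that a life ends at $c$, which must be an earlier exposed letter or lie in $A\cup\{\bot\}$. Put

$$R_\xi=\sum_cf_\xi(c)(e_s-e_c),$$

and let $k_\xi>0$ be the cost of this expression.

A life consists of steps at $\xi$ and lives of its children $\xi z$. Telescoping the differences of successive unit vectors gives

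$$R_\xi=g_\xi\Big(\rho_s+\sum_{\text{children }\xi z}P(s,z)R_{\xi z}\Big),\qquad w_{\xi z}=w_\xi g_\xi P(s,z).\tag{6}$$

Telescoping also shows that $R_\xi G$ counts the expected visits during a life, so $g_\xi\le Hk_\xi$. For the root,

$$\nu=\sum_{s\in A}y(s)\Big(\rho_s+\sum_{z\in S'\setminus A}P(s,z)R_z\Big).\tag{7}$$

Indeed, each bracket is supported on $A$, and its product with $G$ restricts on $A$ to the indicator of $s$. The brackets thus form a basis in which $\nu$ has coordinates $y(s)$. Since $y\le x$, the coefficient of $R_z$ in (7) is at most $w_z$.

*4. Choosing the ranks.* Feed a fixed sequence with $j$ distinct letters to the rule, with uniformly random ranks. The lowest letter splits the final word into the word produced before its first occurrence and the word produced after its last. Each of these two subsequences has a number of distinct letters that is uniform on $\{0,\dots,j-1\}$.

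Let $l_j$ be the expected final length, and $z_j$ the expected sum of $2^{\text{depth}}$ over nonempty prefixes. By induction,

$$l_j=1+\frac2j\sum_{i<j}l_i=j,\qquad z_j=2+\frac3j\sum_{i<j}z_i=\frac{j(j+3)}2 .$$

Call a word *good* if its length is at most $T$ and all its prefixes have depth at most $D$. The final word fails to be good with probability at most $n/T+2n^2/2^D\le2/(1000n^2)$. A *frontier* word is a child of a good word that is not good.

A life of a word ending in $s$ can end at $c$ only at an arrival counted by $N_{sc}$. The words whose lives end then are prefixes of one word, and at most one of them is a frontier word. Condition on the trajectory, average over the ranks, and apply (5) to the at most $n^2$ pairs. Some ranking then satisfies

$$\sum_{\text{frontier}}w_\xi k_\xi+\frac1T\sum_{\text{good}}w_\xi k_\xi\le\frac2{1000}+\frac{n^3}T=\frac3{1000}.\tag{8}$$

*5. Scaling and rounding.* Define scales $m_\xi$ for good words, longest first. In (6), let $A_\xi$ be the sum over good children of coefficient times scale. Let $C_\xi$ be the cost of the frontier terms plus the total weight of the leakage. Put

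$$m_\xi=(1+1/T)\,(A_\xi+16C_\xi+16k_\xi/T).$$

Define $A_\nu$ and $C_\nu$ from (7) in the same way, and put $m_\nu=1$. Unrolling the recursion, with (8), the leakage bound $n\tau$ and $(1+1/T)^T<3$, gives

$$A_\nu+16C_\nu\le48\cdot\tfrac4{1000}<\tfrac12.$$

For the root and for every good word, $\lambda=A/m$ therefore satisfies

$$1-\lambda\ge\frac1{T+1},\qquad\frac Cm\le\frac{1-\lambda}{16}.$$

The expression $R_\xi/m_\xi$ has cost at most $T/16$ and at most $D+4$ terms. Round each coefficient down to a multiple of $W_{sc}/Q$. The error has cost at most $1/(32(T+1))$. Adding $\frac12e_o$ gives an inner state $\mu_\xi$, which we put in the closed set.

Divide (6) or (7) by its scale, substitute the rounded vectors, and add $\frac12e_o$ to both sides. This expresses $\mu_\xi$, or the root, as a sum of four parts:

- vectors $b_{\pi(s)}$, with total weight $g_\xi/m_\xi\le HT$, or at most $3H$ for the root;
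- the inner states of the good children, with total weight $\lambda$;
- leaked roots $e_z$, with total weight at most $(1-\lambda)/16$;
- a remainder $\frac12(1-\lambda)e_o+E$, where $E$ collects the frontier terms and rounding errors.

The expression $E$ has at most $7(D+4)$ terms and cost at most $(1-\lambda)/8$. By (∗), the remainder is a combination of roots with total weight $(1-\lambda)/2$. The total weight on states is at most $1-(1-\lambda)/4$, so the identity has the form (4). Doing this for every $o$ and each of its roots gives the closed set. ■

## 6 Discussion

Temporal abstraction removes the horizon at polynomial cost in deterministic models, at quasi-polynomial cost in MDPs, and only at cost $2^{N^{\Theta(1)}}$ in adversarial processes. Below the last two thresholds, it gives almost no worst-case improvement in the dependence on $H$. A better way of discovering reusable options or hierarchies cannot change this, since the lower bounds already grant the best ones for free.

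This bears on Parr's comparison between concurrent and iterative methods. The MDPs of Theorem 3 can be solved by linear programming in time polynomial in $N$ and $\log H$. Their difficulty comes from fixing an order-preserving computation before seeing the task. Iterative methods escape this restriction by evaluating policies chosen from the current values. The theorems do not show that any particular iterative method is fast.

The results concern the worst case over all rewards, with error equal to one step's reward. They leave room for gains on goal-reaching tasks, on rooms with few doors, and when an error proportional to $H$ is acceptable. Finding the thresholds in those settings remains open, as does closing the $\log\log N$ gap between Theorems 3 and 4.
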